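# Influence Enhancement by Endorser Edge Modifications: A First-Visit Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Friedkin–Johnsen model, the influence of a stubborn agent can be raised by changing whom the agents listen to. Shrinate, Seshadri, Tripathy, Behera, Wang and Johansson found a topological condition for this. If every agent is reachable from a stubborn agent, and an agent who is not fully stubborn moves weight from a non-endorser of a stubborn agent $s$ to an endorser of $s$, then the influence centrality of $s$ strictly increases. Their proof follows the modification through three Kron reductions. We prove the same theorem from one scalar identity, obtained by cutting walks at their first visit to $s$. The walks that determine the coefficients of this identity cannot use the strengthened edge, and at least one of them uses the weakened edge. The proof needs no graph reduction, matrix perturbation formula or maximum principle.

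## I. Introduction

The members of a social network contribute unequally to the opinions on which the group settles. In the Friedkin–Johnsen (FJ) model [1], every agent averages the opinions of its neighbours, and a stubborn agent also keeps some weight on its initial opinion. The share of an agent's initial opinion in the average final opinion is its social power, or influence centrality [2]. This paper concerns changes to the network that are certain to raise this share.

### A. Motivation

Edge weights and stubbornness are difficult to measure, so a guarantee that uses only the topology is valuable. The main theorem of Shrinate et al. [3, Theorem 4] is such a guarantee. An agent is an *endorser* of a stubborn agent $s$ if the stubborn agents can reach it only through $s$. Suppose every agent is reachable from a stubborn agent. The theorem says that $s$ gains influence whenever an agent who is not fully stubborn moves weight from a non-endorser to an endorser.

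The proof in [3] builds an augmented Laplacian, establishes how edge changes propagate under Kron reduction, and tracks signs through three Schur complements using M-matrix theory. It is the only earlier proof known to us. Since the hypothesis is a statement about walks, we look for a proof that only counts walks.

### B. Related literature

Adding edges from an external stubborn agent is studied in [4], [5]. The theorem of [3] allows the favoured agent to be influenced by the others. Its notion of an endorser comes from the locally topologically persuasive (LTP) agents of [6].

Similar questions have a longer history for PageRank. Chien et al. [7] show that moving transition probability towards a state of a regular Markov chain can only raise its stationary probability. Avrachenkov and Litvak [8] study new links by expressing PageRank through hitting and return probabilities. De Kerchove et al. [9, Theorem 5] determine the sign of a change in PageRank from the expected numbers of visits to the target. The FJ counterpart of that criterion is [3, Theorem 1]. To derive the endorser theorem from such a criterion, one must also show that a column of the fundamental matrix is maximal exactly at the endorsers. Our proof uses neither step.

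Our ingredients are classical. The random-walk reading of the FJ model appears in [10], and cutting a walk at its first visit to a node is the usual first-passage decomposition. Closest in method are [8] and the work of Boldi et al. [11] on spectral centralities. The latter uses first- and last-passage decompositions, and uses conservation of the total score to force a gain at one end of a new edge [11, Lemma 3.1 and Corollary 4.2]. What we add is the observation that, after the cut at $s$, every edge leaving an endorser disappears from the formula for the centrality of $s$.

### C. Contributions

All results assume that every agent is reachable from a stubborn agent.

- First, we prove [3, Theorem 4] at full strength (Theorem 1). Beyond the standard walk expansion of the model, the proof consists of Lemma 2 and Appendix-A.
- Second, the same argument covers simultaneous changes that preserve reachability and strengthen no edge leaving a non-endorser. It decides exactly when the gain is strict (Theorem 2).
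- Finally, we give short proofs of the sign criterion and the redundancy theorem of [3] (Theorem 3). The main proof does not use them.

### D. Organisation of the paper

Sec. II fixes notation and Sec. III describes the model. Sec. IV contains the identity and the theorems, and Sec. V concludes. The theorems are proved in the appendices.

## II. Preliminaries

### A. Notations

We write $[n]=\{1,\dots,n\}$. The all-ones vector is $\mathbf 1$, the $i$th standard basis vector is $e_i$, and the identity matrix is $I$. A hat marks a quantity of the modified network.

### B. Graph theory

A non-negative matrix $W=[w_{ij}]$ defines a digraph $\mathcal G$ on $[n]$, in which $(j,i)$ is an edge exactly when $w_{ij}>0$. Self-loops are allowed. A *walk* of length $k\ge0$ is a sequence $\gamma=(i_0,\dots,i_k)$ in which every $(i_{l-1},i_l)$ is an edge. In particular, a single node is a walk. A *path* is a walk without repeated nodes.

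For a matrix $P=[p_{ij}]$ that vanishes wherever $W$ does, put
$$P(\gamma)=\prod_{l=1}^k p_{i_li_{l-1}},$$
where the empty product is $1$. The entry $(P^k)_{ij}$ is the sum of $P(\gamma)$ over the walks of length $k$ from $j$ to $i$.

## III. Problem Formulation

### A. FJ model

Let $W$ be row-stochastic, and let $\beta=\operatorname{diag}(\beta_1,\dots,\beta_n)$ with $\beta_i\in[0,1]$. Agent $i$ is *stubborn* if $\beta_i>0$. Opinions follow
$$\mathbf x(k+1)=P\mathbf x(k)+\beta\mathbf x(0),\qquad P=(I-\beta)W.$$

**Assumption 1.** Every agent can be reached in $\mathcal G$ from some stubborn agent.

With $F=(I-P)^{-1}$, the final opinions are $F\beta\mathbf x(0)$, and the *influence centrality* of agent $s$ is
$$c_s=\frac{\beta_s}{n}\,\mathbf 1^TFe_s .$$

Give a walk $\gamma$ that starts at a stubborn agent $t$ the *mass* $\mu(\gamma)=\beta_tP(\gamma)$. The next lemma records the standard facts that $F$ exists and that the centralities sum to one.

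**Lemma 1.** Under Assumption 1, $F=\sum_{k\ge0}P^k$ and $F\beta\mathbf 1=\mathbf 1$. In particular, the walks from stubborn agents have total mass $n$.

*Proof.* Since $\beta\mathbf 1=\mathbf 1-P\mathbf 1$, telescoping gives
$$\mathbf 1-P^n\mathbf 1=\sum_{k<n}P^k\beta\mathbf 1.$$
A shortest walk from the set of stubborn agents to $i$ has length less than $n$. No node after its first is stubborn, so its mass is positive. Hence every entry on the right is positive, and $\|P^n\|_\infty<1$. Thus $\sum_kP^k$ converges to $(I-P)^{-1}$, and $F\beta\mathbf 1=F(I-P)\mathbf 1=\mathbf 1$. The total mass is $\mathbf 1^TF\beta\mathbf 1=n$. ∎

For a stubborn agent $s$, the definition of $c_s$ now reads
$$\frac{nc_s}{\beta_s}=\sum_{\gamma\text{ starts at }s}P(\gamma)\ \ge 1. \tag{1}$$

### B. Edge modifications

Let $a,b,d$ be distinct agents and let $0<w<w_{bd}$. Following [3], the *edge modification* $(a,b,d)$ moves weight $w$ from the edge $(d,b)$ to the possibly new edge $(a,b)$:
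$$\hat W=W+w\,e_b(e_a-e_d)^T .$$
The matrix $\hat W$ is row-stochastic. No edge is deleted, so $\hat{\mathcal G}$ inherits Assumption 1. If $\beta_b=1$, then $\hat P=P$ and nothing changes. As in [3], this case is excluded.

**Assumption 2.** The agent $b$ satisfies $\beta_b<1$.

### C. Problems of interest

Fix a stubborn agent $s$. We consider two questions raised in [3].

**Problem 1.** *Which positions of $a$ and $d$ guarantee $\hat c_s>c_s$, whatever the numerical parameters?*

**Problem 2.** *For given parameters, what decides the sign of $\hat c_s-c_s$?*

## IV. Edge Modifications and Influence Centrality

### A. Endorsers

**Definition 1** ([3]). An agent $q$ is an *endorser* of $s$ if every walk in $\mathcal G$ from a stubborn agent to $q$ contains $s$. Otherwise, $q$ is a *non-endorser*.

In [3], the endorsers are $s$ itself and the non-stubborn agents for which this condition holds with paths in place of walks. The two definitions agree. Every walk contains a path with the same ends, $s$ satisfies the condition trivially, and any other stubborn agent fails it because of its walk of length zero.

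### B. The relation between stopped walks and influence centrality

**Definition 2.** A walk is *stopped* if it starts at a stubborn agent and uses no edge leaving $s$. Let $A$ be the total mass of the stopped walks that avoid $s$, and $B$ the total mass of those that end at $s$.

Every stopped walk is counted in exactly one of $A$ and $B$. The walk $(s)$ shows that $B\ge\beta_s>0$.

**Lemma 2.** Under Assumption 1,
$$n=A+B\,\frac{nc_s}{\beta_s}. \tag{2}$$

*Proof.* The walks from stubborn agents have total mass $n$, of which those avoiding $s$ contribute $A$. Cut each remaining walk at its first visit to $s$. This is a bijection onto the pairs $(\gamma_1,\gamma_2)$, where $\gamma_1$ is a stopped walk ending at $s$ and $\gamma_2$ is any walk starting at $s$. The mass of the original walk is $\mu(\gamma_1)P(\gamma_2)$. By (1), these masses sum to $B\,nc_s/\beta_s$. ∎

### C. Topology-based edge modifications

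The left side of (2) does not depend on the edges, so lowering $A$ and $B$ must raise $c_s$. This gives the main theorem and answers Problem 1.

**Theorem 1** ([3, Theorem 4]). *Let Assumption 1 hold, let $s$ be stubborn, and let the edge modification $(a,b,d)$ satisfy Assumption 2. If $a$ is an endorser of $s$ and $d$ is a non-endorser of $s$, then $\hat c_s>c_s$.*

See Appendix-A for the proof.

**Example 1.** Take the cycle $1\to3\to2\to4\to1$ with unit weights, $\beta_1=\beta_2=\frac12$ and $\beta_3=\beta_4=0$. The endorsers of $s=1$ are $1$ and $3$. Apply the modification $(3,4,2)$. Both before and after it, the stopped walks are $(2)$, $(2,4)$, $(1)$ and $(2,4,1)$. None uses the new edge $(3,4)$. Hence
$$\hat A=\frac12+\frac{1-w}{2},\qquad \hat B=\frac12+\frac{1-w}{4},$$
and (2) gives $\hat c_1=\dfrac{6+w}{4(3-w)}$. This exceeds $c_1=\frac12$ for every $w\in(0,1)$.

The argument does not depend on only two edges being changed.

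**Theorem 2.** *Let $W$ and $\hat W$ be row-stochastic matrices whose digraphs satisfy Assumption 1 for the same $\beta$, and let $s$ be stubborn. Suppose $\hat w_{ij}\le w_{ij}$ for every agent $i$ and every non-endorser $j$ of $s$ in $\mathcal G$. Then $\hat c_s\ge c_s$. The inequality is strict if and only if $\hat w_{bd}<w_{bd}$ for some non-endorser $d$ and some $b$ with $\beta_b<1$.*

See Appendix-B for the proof.

**Remark 1.** Consider the protocol of [5], which multiplies all incoming weights at $b$ by $1-w$ and adds weight $w\in(0,1)$ to $(s,b)$. Under Assumption 1, Theorem 2 shows that it never lowers $c_s$. It raises $c_s$ exactly when $\beta_b<1$ and some in-neighbour of $b$ is a non-endorser.

We close with the other two theorems of [3] on influence centrality. The first answers Problem 2.

**Theorem 3** ([3, Theorems 1 and 3]). *Under Assumptions 1 and 2, an edge modification $(a,b,d)$ has the following properties.*

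1. *For every stubborn agent $t$, the change $\hat c_t-c_t$ has the sign of $F_{at}-F_{dt}$.*
2. *If one agent $v$ lies on all walks from stubborn agents to $a$ and on all walks from stubborn agents to $d$, then no influence centrality changes.*

See Appendix-B for the proof. The second statement includes the case treated in [3], where $v$ is an LTP agent and each of $a,d$ equals $v$ or is persuaded by $v$.

## V. Conclusion

When every agent is reachable from a stubborn agent, the influence centrality of $s$ is a decreasing function of two sums over stopped walks. These walks use only edges that leave non-endorsers. An endorser modification is therefore felt only through the edge that it weakens, which explains why its direction of effect is independent of the parameters. The argument relies on linear dynamics and non-negative weights, and we have not addressed signed or non-linear models.

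## Appendix-A

***Proof of Theorem 1.*** No stopped walk, in $\mathcal G$ or in $\hat{\mathcal G}$, uses $(a,b)$. Otherwise, the part before its first use of $(a,b)$ would be a walk in $\mathcal G$ from a stubborn agent to $a$ that avoids $s$, whereas $a$ is an endorser. So the two networks have the same stopped walks. The modification multiplies the mass of such a walk by $1-w/w_{bd}\in(0,1)$ for each use of $(d,b)$.

Some stopped walk of positive mass does use $(d,b)$. Since $d$ is a non-endorser, there are walks from stubborn agents to $d$ that avoid $s$. A shortest one has no stubborn node after its first, so its mass is positive. Appending $(d,b)$ gives a stopped walk, whose mass is still positive because $\beta_b<1$.

Hence $\hat A\le A$ and $\hat B\le B$, and at least one inequality is strict. If $\hat c_s\le c_s$, then (2) and $c_s>0$ give
$$n=\hat A+\hat B\,\frac{n\hat c_s}{\beta_s}\le\hat A+\hat B\,\frac{nc_s}{\beta_s}<A+B\,\frac{nc_s}{\beta_s}=n,$$
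a contradiction. ∎

## Appendix-B

***Proof of Theorem 2.*** Every edge of a stopped walk in $\mathcal G$ leaves a non-endorser, because the part of the walk before that edge avoids $s$. Every stopped walk in $\hat{\mathcal G}$ is also a walk in $\mathcal G$. Otherwise its first new edge would, for the same reason, leave a non-endorser, contrary to the hypothesis.

Thus $A,B,\hat A,\hat B$ are all sums over stopped walks of $\mathcal G$, and $\hat\mu\le\mu$ on these walks. Here $\hat\mu=0$ if the walk uses a deleted edge.

If a pair $b,d$ as in the statement exists, the walk constructed in Appendix-A loses mass, and $\hat c_s>c_s$ follows as it did there. If no such pair exists, then $\hat p_{ij}=p_{ij}$ for every $i$ and every non-endorser $j$. In that case $\hat A=A$ and $\hat B=B>0$, so (2) gives $\hat c_s=c_s$. ∎

***Proof of Theorem 3.*** The resolvent identity $\hat F-F=\hat F(\hat P-P)F$ gives
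$$n(\hat c_t-c_t)=\beta_t(1-\beta_b)\,w\,(\mathbf 1^T\hat Fe_b)\,(F_{at}-F_{dt}).$$
By Lemma 1, $\mathbf 1^T\hat Fe_b\ge1$. This proves the first statement.

For the second, let $\phi_t$ be the sum of $P(\gamma)$ over the walks from a stubborn agent $t$ that visit $v$ at their last position and nowhere else. For $q\in\{a,d\}$, cutting at the first visit to $v$ gives $F_{qt}=F_{qv}\phi_t$. Multiply by $\beta_t$ and sum over the stubborn agents. By Lemma 1,
$$1=F_{qv}\sum_t\beta_t\phi_t\qquad\text{for } q\in\{a,d\}.$$
So $F_{av}=F_{dv}$, and therefore $F_{at}=F_{dt}$ for every stubborn $t$. The first statement gives $\hat c_t=c_t$. Non-stubborn agents have centrality zero in both networks. ∎
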